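# Sharp Precision Thresholds for Newton Refinement of Generalized Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case limiting backward error of Newton refinement for a simple real eigenpair of $Ax=\lambda Bx$, with working precision $u$ and residuals computed in precision $\bar u\le u$. Let $\kappa$ be the scaled norm of the resolvent on a circle that isolates the eigenvalue. For fixed dimension, a stable solver, a good starting pair, and $u\kappa$ below a small constant, the backward error falls to $O(u+\bar u^2\kappa^2)$, and to $O(u+\bar u^2\kappa^{3/2})$ for symmetric definite pencils. Explicit $3\times3$ pencils show that both terms in $\kappa$ are attained in binary arithmetic with rounding to nearest and left-to-right summation. For this implementation, backward stability over the whole range of $\kappa$ requires $\bar u=O(u^{3/2})$ and $\bar u=O(u^{5/4})$, respectively. If only the Jacobian is known to be numerically nonsingular, $\bar u=O(u^2)$ is needed to exclude divergence. We also show that a backward error bound of Tisseur needs a further hypothesis, and that with this hypothesis and a stable solver its scaling factor can be removed.

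**Key words.** Newton's method, iterative refinement, generalized eigenvalue problem, backward error, mixed precision, resolvent, lower bound

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction

For a linear system, iterative refinement in working precision gives a small backward error for condition numbers up to order $1/u$ [7], [9]. Extra precision is needed only to reduce the forward error. This work asks how much of that statement survives for the eigenvalue problem $Ax=\lambda Bx$.

The closest earlier work is that of Tisseur [11]. Her Corollary 3.5 bounds the limiting backward error of Newton refinement by

$$
\eta\lesssim\bar\gamma+u(3+|\lambda|)\max\left(\frac{\|A\|}{\|B\|},\frac{\|B\|}{\|A\|}\right),\qquad \bar\gamma=O(n\bar u). \tag{1.1}
$$

The stated assumptions are a good starting pair, a sufficiently stable solver, and $u\kappa(J_*)\le1/8$, where $J_*$ is the Jacobian at the solution. She did not observe the scaling factor in experiments and left a sharper bound as an open problem.

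The proof of (1.1) invokes [11, Cor. 2.5], which has a further hypothesis. It requires the quantity

$$
\bar\gamma\,(\|A\|+|\lambda_*|\|B\|)\,\|B\|\,\|J_*^{-1}\|^2 \tag{1.2}
$$

to be small. For a balanced problem in fixed precision this means $\kappa(J_*)\lesssim u^{-1/2}$. The recent residual analysis of Brisebarre, Carrino, Mary, and Riccietti [1, Thm. 2.4] has a restriction of the same kind. Dongarra, Moler, and Wilkinson [4] assume extended precision residuals, Davies, Higham, and Tisseur [2] apply refinement to the Cholesky method, and the theory of Terao [10] is for exact arithmetic. We know of no earlier lower bound showing what happens to a refined eigenpair when (1.2) is large.

We prove that the scaling factor in (1.1) is unnecessary when (1.2) is small. When (1.2) is large, (1.1) can fail: the backward error can remain of order $\sqrt u$ for a well separated eigenvalue of a balanced $3\times3$ pencil with $A$ and $B$ positive definite.

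The table gives the thresholds, which are sharp up to constants for fixed $n\ge4$ and the implementation in section 4. Here $\kappa_\Gamma$ is the resolvent bound defined in (3.1), and success means bounded iterates with limiting backward error $O(u)$.

| Class of problems | Largest $N$ for success with $\bar u=u$ | $\bar u$ needed for $N$ of order $1/u$ |
|---|---|---|
| Symmetric definite, $\kappa_\Gamma\le N$ | $u^{-2/3}$ | $u^{5/4}$ |
| General, $\kappa_\Gamma\le N$ | $u^{-1/2}$ | $u^{3/2}$ |
| General, $\kappa(J_*)\le N$ | $u^{-1/2}$ | $u^2$ |

Our upper bounds use a norm adapted to the problem, an idea from affine invariant Newton theory [3]. Newton refinement is closely related to inverse iteration [8], whose residuals are known to be able to grow for nonnormal matrices [6]. The effect shown here is different. It persists indefinitely, and it is driven by one rounding error whose sign alternates from step to step.

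Section 2 gives a general error analysis, and section 3 applies it in two norms. Section 4 contains the examples and proves the thresholds.

## 2. Newton refinement in floating point arithmetic

**2.1. Basics and notation.** Let $A-zB$ be a real regular pencil of order $n\ge2$, and let $\lambda_*$ be a finite, real, simple eigenvalue. We write $\|\cdot\|$ for the $\infty$-norm and normalize the eigenvector so that $\|x_*\|=x_{*s}=1$. All pairs $v=(x,\lambda)$ have $x_s=1$, so errors and corrections lie in

$$
V=\{h=(\xi,\mu)\in\mathbb R^n\times\mathbb R:\ \xi_s=0\}.
$$

The residual and the normwise backward error [11, sec. 3.2] are

$$
F(v)=(A-\lambda B)x,\qquad \eta(v)=\frac{\|F(v)\|}{(\|A\|+|\lambda|\|B\|)\|x\|}.
$$

For $h=(\xi,\mu)$ and $k=(\xi',\mu')$ put

$$
M(v)h=(A-\lambda B)\xi-\mu Bx,\qquad Q(h,k)=\mu B\xi'.
$$

Then

$$
F(v+h)=F(v)+M(v)h-Q(h,h). \tag{2.1}
$$

The Jacobian $J(v)$ of [11] maps $h\in\mathbb R^{n+1}$ to $(M(v)h,\alpha\xi_s)$, where $\alpha=\max(\|A\|,\|B\|)$. Since $\lambda_*$ is simple, $J_*=J(v_*)$ and $M_*=M(v_*)|_V$ are invertible [11, Lem. 3.3]. We write $\kappa(J)=\|J\|\|J^{-1}\|$.

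A computed Newton step, with correction $d_i=(p_i,q_i)\in V$, has the form

$$
M(v_i)d_i=-F(v_i)+e_i+g_i,\qquad v_{i+1}=v_i+d_i+\varepsilon_{i+1}. \tag{2.2}
$$

The update error $\varepsilon_{i+1}\in V$ is a componentwise relative error of at most $u$. With $\sigma_i=\|A\|+|\lambda_i|\|B\|$ and $\gamma\ge u$, we assume

$$
\|e_i\|\le\bar\gamma\sigma_i\|x_i\|,\qquad
\|g_i\|\le\gamma\bigl(\sigma_i\|p_i\|+|q_i|\|B\|\|x_i\|\bigr). \tag{2.3}
$$

Here $e_i$ is the error in evaluating the residual, so $\bar\gamma=O(n\bar u)$. The term $g_i$ accounts for forming and solving the linear system. It also covers rounding the residual to working precision, which amounts to a row scaling of that system. A columnwise backward stable solver, such as LU factorization with partial pivoting for fixed $n$, has $\gamma=O(u)$.

We measure forward errors by

$$
|h|=\max\bigl(\|\xi\|,\ |\mu|\|B\|/\sigma\bigr),\qquad \sigma=\|A\|+|\lambda_*|\|B\|.
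$$

The model, $\eta$, and $|h|$ are unchanged when $A$ and $B$ are multiplied by separate positive scalars and $\lambda$ is rescaled accordingly. We may therefore take $\sigma=1$. Then, for $h_i=v_i-v_*$,

$$
\|Q(h,k)\|\le|h||k|,\qquad |\sigma_i-1|\le|h_i|,\qquad 1\le\|x_i\|\le1+|h_i|. \tag{2.4}
$$

Throughout, $i_0=1+\log_4(1/u)$.

**2.2. Forward error and residual.** We track the error just before each iterate is rounded, because the rounding error itself may be large in the adapted norm.

**THEOREM 2.1.** *Let $\sigma=1$, $1\le\chi\le K\le\kappa\le K^2$, and $\nu=K/\kappa$. Suppose that a norm $\|\cdot\|_*$ on $V$ satisfies, for all $f,h,k$,*

$$
\begin{aligned}
\|M_*^{-1}f\|_*&\le\kappa\|f\|, & |h|&\le2\nu\|h\|_*,\\
\|M_*^{-1}Q(h,k)\|_*&\le4\|h\|_*\|k\|_*,\qquad & \|Q(h,k)\|&\le2(\chi/\kappa)\|h\|_*\|k\|_*.
\end{aligned} \tag{2.5}
$$

*Assume that $\gamma K\le1/200$, that $\bar\gamma\kappa\le1/200$, and that $v_0-v_*=k_0+\varepsilon_0$ with $\|k_0\|_*\le1/40$ and $|\varepsilon_0|\le2u$. Then the iteration is well defined and, for $i\ge i_0$,*

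$$
|v_i-v_*|\le3u+8\bar\gamma K,\qquad
\eta(v_i)\le6u+3\bar\gamma+140\bar\gamma^2\kappa\chi.
$$

*Proof.* Put $u'=u/\nu$, so that $u\le u'\le uK\le1/200$. Consider one step and drop its index. Suppose that $h=v-v_*=k+\varepsilon$, with $t=\|k\|_*\le1/40$ and $|\varepsilon|\le2u$. Then $|h|\le0.06$.

Let $k'=h+d$ and $t'=\|k'\|_*$. By (2.3) and (2.4),

$$
\|e\|\le2\bar\gamma,\qquad \|g\|\le3\gamma|d|\le6\gamma\nu(t+t'+u'). \tag{2.6}
$$

Since $F(v)=M_*h-Q(h,h)$ and $M(v)h=M_*h-2Q(h,h)$, equation (2.2) gives

$$
M_*k'=Q(h,k')+Q(k',h)-Q(h,h)+e+g.
$$

Substitute $h=k+\varepsilon$ and apply $M_*^{-1}$. Bound the terms containing $\varepsilon$ by (2.4) and the first line of (2.5), and the other quadratic terms by the second line. This yields

$$
\begin{aligned}
t'&\le(8t+14\gamma K)t'+(4t+14\gamma K)t+10\gamma Ku'+2\bar\gamma\kappa\\
&\le0.27t'+0.17t+0.05u'+2\bar\gamma\kappa.
\end{aligned}
$$

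For the homogeneous equation $M(v)d=g$, the same estimates give $\|d\|_*\le0.27\|d\|_*$. Thus every perturbed matrix allowed by (2.3) is nonsingular. Moreover,

$$
t'\le t/4+u'/10+3\bar\gamma\kappa\le1/40,
$$

and the next update error satisfies $|\varepsilon'|\le u(1+|k'|)\le2u$. By induction,

$$
t_i\le4^{-i}/40+2u'/15+4\bar\gamma\kappa.
$$

Once $4^{-i}\le u$ we have $t_i\le u'/4+4\bar\gamma\kappa$, which proves the forward error bound.

For such a step let $T=t+t'$, so that $T\le\min(1/20,\ u'/2+8\bar\gamma\kappa)$. By (2.1) and (2.2),

$$
F(v+d)=e+g-Q(d,d). \tag{2.7}
$$

From (2.6), $\|g\|\le0.05u+0.24\bar\gamma$. Since $d=(k'-k)-\varepsilon$ and $(\chi/\kappa)u'\le u$,

$$
\|Q(d,d)\|\le2(\chi/\kappa)T^2+8u\nu T+4u^2\le128\bar\gamma^2\kappa\chi+0.6u.
$$

Rounding $v+d$ changes $F$ by at most $2(1+|k'|)|\varepsilon'|+|\varepsilon'|^2\le4.3u$. Adding these bounds and dividing by $\sigma_{i+1}\|x_{i+1}\|\ge0.94$ completes the proof. ∎

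## 3. Applications

**3.1. Removing the scaling factor.** Define

$$
\kappa_x=\max_{0\ne h\in V}\frac{\sigma\|\xi\|}{\|M_*h\|},\qquad
\kappa_\lambda=\max_{0\ne h\in V}\frac{\|B\||\mu|}{\|M_*h\|}.
$$

Both numbers are independent of the scaling of $A$ and $B$. Taking $\mu=0$ or $\xi=0$ shows that both are at least $1$.

**COROLLARY 3.1.** *Assume that $\gamma\max(\kappa_x,\kappa_\lambda)\le1/200$ and $\bar\gamma\kappa_x\kappa_\lambda\le1/200$. Let the starting pair satisfy either $|v_0-v_*|\le2u$ or*

$$
\max\bigl(\kappa_\lambda\|x_0-x_*\|,\ \kappa_x|\lambda_0-\lambda_*|\|B\|/\sigma\bigr)\le1/40.
$$

*Then $\eta(v_i)\le6u+4\bar\gamma$ for $i\ge i_0$.*

*Proof.* Take $\sigma=1$ and $\|h\|_*=\max(\kappa_\lambda\|\xi\|,\kappa_x|\mu|\|B\|)$. Put $\kappa=\kappa_x\kappa_\lambda$, $K=\max(\kappa_x,\kappa_\lambda)$, and $\chi=1$. Then

$$
\|M_*^{-1}f\|_*\le\kappa\|f\|,\qquad |h|\le\nu\|h\|_*,\qquad \|Q(h,k)\|\le\|h\|_*\|k\|_*/\kappa.
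$$

Hence (2.5) holds and Theorem 2.1 applies. ∎

We have $\kappa_x\le\sigma\|J_*^{-1}\|$ and $\kappa_\lambda\le\|B\|\|J_*^{-1}\|$. Also $\|B\|\le\|J_*\|$ and $\sigma\le2\|A\|+\|A-\lambda_*B\|\le3\|J_*\|$. The three quantities assumed small in the corollary are therefore at most $3\gamma\kappa(J_*)$, the quantity (1.2), and $\|B\|\|J_*^{-1}\|\|v_0-v_*\|$. For a stable solver these are, up to constants, the quantities assumed small in [11, Cor. 2.5]. This answers Tisseur's question in the range covered by her residual analysis.

**3.2. Isolated eigenvalues.** We now allow (1.2) to be large. Let $\Gamma$ be a circle $|z-\lambda_*|=\rho$, with $\rho\|B\|\le\sigma$, whose closed disk contains no other eigenvalue. With $R(z)=(A-zB)^{-1}$, define

$$
\kappa_\Gamma=\sigma\max_{z\in\Gamma}\|R(z)\|,\qquad
\chi_\Gamma=\rho\max_{z\in\Gamma}\|BR(z)\|. \tag{3.1}
$$

Since $R(z)Bx_*=-x_*/(z-\lambda_*)$, we have $1\le\chi_\Gamma\le\kappa_\Gamma$. Relative perturbations of $A$ and $B$ smaller than $1/(2\kappa_\Gamma)$ cannot move an eigenvalue onto $\Gamma$. Thus a small value of $u\kappa_\Gamma$ ensures that $\lambda_*$ stays simple when the data are rounded.

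**THEOREM 3.2.** *Assume that $\max(\gamma,\bar\gamma)\kappa_\Gamma\le1/200$. Let the starting pair satisfy either $|v_0-v_*|\le2u$ or*

$$
|\lambda_0-\lambda_*|\le\rho/8,\qquad \|F(v_0)\|\le\sigma/(80\kappa_\Gamma). \tag{3.2}
$$

*Then, for $i\ge i_0$,*

$$
|v_i-v_*|\le3u+8\bar\gamma\kappa_\Gamma,\qquad
\eta(v_i)\le6u+3\bar\gamma+140\bar\gamma^2\kappa_\Gamma\chi_\Gamma.
$$

*Proof.* Scale so that $\sigma=\rho=1$, and hence $\|B\|\le1$. For $h=(\xi,\mu)\in V$ put

$$
[h]=\max_\Gamma\|R(z)M_*h\|,\qquad \langle h\rangle=\max_\Gamma\|BR(z)M_*h\|.
$$

With $\zeta=z-\lambda_*$ we have

$$
R(z)M_*h=\xi+\zeta R(z)B\xi+\mu x_*/\zeta. \tag{3.3}
$$

The only singularity of $R$ in the disk is a simple pole, whose residue has range spanned by $x_*$. Hence the mean over $\Gamma$ of $\zeta R(z)M_*h$ is $\mu x_*$. The mean of $R(z)M_*h$ is $\xi-cx_*$ for some scalar $c$, and its $s$th component shows that $|c|\le[h]$. It follows that

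$$
|\mu|\le[h],\qquad |\mu|\|Bx_*\|\le\langle h\rangle,\qquad
\|\xi\|\le2[h],\qquad \|B\xi\|\le\langle h\rangle+[h]\|Bx_*\|.
$$

Returning to (3.3), we find that on $\Gamma$

$$
\|R(z)B\xi\|\le4[h],\qquad \|BR(z)B\xi\|\le3\langle h\rangle+[h]\|Bx_*\|.
$$

So for $k=(\xi',\mu')\in V$ and $\ell=M_*^{-1}Q(k,h)$,

$$
[\ell]\le4|\mu'|[h]\le4[k][h],\qquad
\langle\ell\rangle\le3[k]\langle h\rangle+\langle k\rangle[h], \tag{3.4}
$$

and $\|Q(k,h)\|\le[k]\langle h\rangle+\langle k\rangle[h]$. These inequalities give (2.5) with $K=\kappa=\kappa_\Gamma$, $\chi=\chi_\Gamma$, and

$$
\|h\|_*=\max\bigl([h],\ (\kappa/\chi)\langle h\rangle\bigr).
$$

It remains to treat (3.2). For $h=v_0-v_*$ we have $M_*h=F(v_0)+Q(h,h)$. By (3.4), $[h]\le\kappa\|F(v_0)\|+[h]/2$, so $[h]\le1/40$. Next, $\langle h\rangle\le\chi\|F(v_0)\|+4[h]\langle h\rangle$, so $\langle h\rangle\le2\chi\|F(v_0)\|$. Thus $\|h\|_*\le1/40$ and Theorem 2.1 applies. ∎

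**LEMMA 3.3.** *Let $A$ be symmetric and $B$ symmetric positive definite. If all other eigenvalues are at distance at least $2\rho$ from $\lambda_*$, then $\chi_\Gamma\le(5n\kappa_\Gamma)^{1/2}$.*

*Proof.* Take $\sigma=\rho=1$, so that $\|B\|_2\le1$. Let $X^TBX=I$ and $X^TAX=\operatorname{diag}(\lambda_j)$, and put $z_0=\lambda_*+\sqrt{-1}$. The separation assumption gives $|\lambda_j-z_0|^2\le5|\lambda_j-z|^2$ for all $j$ and all $z\in\Gamma$. With $c=X^Tf$,

$$
\|BR(z)f\|^2\le\|B^{1/2}R(z)f\|_2^2=\sum_j\frac{|c_j|^2}{|\lambda_j-z|^2}
\le5\operatorname{Im}\bigl(f^*R(z_0)f\bigr)\le5n\kappa_\Gamma\|f\|^2.\qquad∎
$$

The separation assumption can always be met by halving $\rho$. By the maximum principle for $(z-\lambda_*)R(z)$, this at most doubles $\kappa_\Gamma$. For fixed $n$, Theorem 3.2 therefore gives $\eta=O(u+\bar u^2\kappa_\Gamma^2)$ in general and $\eta=O(u+\bar u^2\kappa_\Gamma^{3/2})$ in the symmetric definite case.

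## 4. Examples and lower bounds

We now work with actual rounding errors. Both precisions are binary, with rounding to nearest, any rule for ties, and no overflow or underflow. We use Algorithm 4.1 of [11], implemented as follows.

1. Evaluate $\lambda(Bx)-Ax$ in precision $\bar u$ and round it to precision $u$. Inner products are accumulated from left to right, with or without fused multiply-add.
2. In precision $u$, form the matrix $M$ obtained from $A-\lambda B$ by replacing column $s$ with $-Bx$. Solve for the correction by LU factorization with partial pivoting.
3. Update $x$ and $\lambda$ in precision $u$.

**4.1. A family of $3\times3$ pencils.** Let $\delta,a,b$ be powers of $2$ with

$$
64u\le\delta\le\sqrt{\bar u}/16,\qquad ab=\delta,\qquad a,b\le1/2. \tag{4.1}
$$

Put $\omega=\bar u/(2\delta)$. Then $a,b\ge2\delta$ and

$$
\omega\le2^{-7},\qquad \delta\le2^{-7}\omega,\qquad u\le2^{-13}\omega. \tag{4.2}
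$$

We use (4.2) without further comment. Consider the exactly representable matrices

$$
A=\begin{bmatrix}1&-a&\delta-1\\-b&2-2\omega&0\\\delta-1&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}\delta/2&0&0\\0&1&0\\0&0&\delta/2\end{bmatrix}. \tag{4.3}
$$

They satisfy $2\le\|A\|\le2.5$ and $\|B\|=1$. If $a=b$, both are symmetric positive definite, because $1-\delta/(2-2\omega)-(1-\delta)^2>0$.

Take $s=1$, write $x=(1,by,w)^T$, and introduce coordinates $Y,Z,W$ by

$$
y=1+\omega(1+Y),\qquad \lambda=1-\omega(1-Z),\qquad w=1-\delta W.
$$

Let $\mathcal D$ be the box $|Y|\le1$, $|Z|\le1$, $0\le W\le1$. On $\mathcal D$ we have $\|x\|=1$ and $\|A\|+|\lambda|\|B\|\le3.5$. In these coordinates,

$$
F(v)=\begin{bmatrix}
\delta\,\{1-y+(1-\delta)W-\lambda/2\}\\
b\omega\,\{Y-Z-\omega(1+Y)(1+Z)\}\\
\delta\,\{1-W-\lambda/2+\delta\lambda W/2\}
\end{bmatrix}. \tag{4.4}
$$

Also $M=\operatorname{diag}(\delta,b,\delta)\,G\operatorname{diag}(1,1/b,1/\delta)$, where

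$$
G=\begin{bmatrix}-1/2&-1&\delta-1\\-y&2-2\omega-\lambda&0\\-w/2&0&1-\delta\lambda/2\end{bmatrix}.
$$

**LEMMA 4.1.** *The pencil (4.3) has exactly one eigenvalue $\lambda_*$ in the disk $|z-1|\le1$. It is real and simple, and its eigenpair satisfies*

$$
|Z_*|\le0.02,\qquad |Y_*|\le0.03,\qquad 0.5\le W_*\le0.51.
$$

*For $\rho=1/2$ we have $\kappa_\Gamma\le18/\delta$ and $\chi_\Gamma\le2b/\delta$. Throughout $\mathcal D$, $\|J(v)\|\le3$ and $\|J(v)^{-1}\|\le3/\delta$.*

*Proof.* Put $\psi=(1-\delta)/(1-\delta z/2)$ and $\varphi=(1-z/2)(1+\psi)$. In the disk, $|\psi-1|$ and $|\varphi-(2-z)|$ are at most $1.01\delta$. The system $(A-zB)\xi=f$ is equivalent to $\xi_3=\psi(\xi_1+f_3/(1-\delta))$ together with

$$
\begin{bmatrix}\varphi&-1\\-1&2-2\omega-z\end{bmatrix}
\begin{bmatrix}\xi_1\\\xi_2/b\end{bmatrix}
=\begin{bmatrix}(f_1+\psi f_3)/\delta\\f_2/b\end{bmatrix}. \tag{4.5}
$$

The determinant $\Delta$ of this system satisfies $\det(A-zB)=\delta(1-\delta z/2)\Delta$ and

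$$
|\Delta-(1-\omega-z)(3-\omega-z)|\le\omega^2+2.02\delta\le0.024\omega.
$$

Apply Rouché's theorem on $|z-1|=1$ and on $|z-1+\omega|=\omega/50$. There is exactly one zero in the disk, necessarily real, and $|Z_*|\le0.02$. The bounds on $Y_*$ and $W_*$ follow from $y_*=\varphi(\lambda_*)$ and $w_*=\psi(\lambda_*)$.

On $\Gamma$ we have $|\Delta|\ge0.74$, and the diagonal entries in (4.5) have modulus at most $1.51$. For $\|f\|\le1$, Cramer's rule gives $|\xi_1|\le4.8/\delta$ and $|\xi_2|\le4b/\delta$, and hence $|\xi_3|\le5/\delta$. This proves the bounds on $\kappa_\Gamma$ and $\chi_\Gamma$.

On $\mathcal D$, the matrix $G$ is within $4\omega$ in norm of

$$
G_0=\begin{bmatrix}-1/2&-1&-1\\-1&1&0\\-1/2&0&1\end{bmatrix},\qquad \|G_0^{-1}\|=3/2.
$$

Hence $\|M^{-1}\|\le1.6/\delta$. In a system $J(v)h=f$ with $\|f\|\le1$, the last equation gives $|\xi_1|\le1/2$. The other unknowns then solve a system with matrix $M$ and right-hand side of norm at most $3/2$. Thus $\|J(v)^{-1}\|\le3/\delta$. The bound on $\|J(v)\|$ follows from its row sums. ∎

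In particular, $\mathcal D$ contains the correctly rounded eigenpair. The next lemma describes a computed step.

**LEMMA 4.2.** *Let $v\in\mathcal D$ be a floating point pair. The step from $v$ is well defined, and the next iterate lies in $\mathcal D$. There is a sign $S=\pm1$, with $SY=|Y|$, such that the $Y$- and $Z$-coordinates of both $v+d$ and the next iterate are within $0.05$ of*

$$
-S(1-|Y|)/2.
$$

*The second component of $F(v)+M(v)d$ has modulus at most $85ub$.*

*Proof.* Subscripts in this proof denote components. Write the computed residual, after rounding to precision $u$, as $-F(v)+e$.

*The residual.* The first partial sum in $(Ax)_1$ is

$$
1-\delta y=1-\delta-\tfrac12\bar u(1+Y).
$$

It lies between the adjacent precision $\bar u$ numbers $1-\delta-\bar u$ and $1-\delta$. It is therefore rounded to $1-\delta-\tfrac12\bar u(1+S)$, where $SY=|Y|$. This contributes $\delta\omega(S-Y)$ to $e_1$.

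The product $(1-\delta)w$ is within $\delta^2$ of the floating point number $w-\delta$, so its rounding error is at most $\delta^2$. Each of rows 1 and 3 involves at most four other roundings, all of numbers bounded by $2\delta$. In row 2, the moduli of the numbers rounded sum to less than $5b$. Consequently,

$$
|e_1-\delta\omega(S-Y)|\le0.009\,\delta\omega,\qquad |e_2|\le5ub,\qquad |e_3|\le0.001\,\delta\omega. \tag{4.6}
$$

*The linear system.* The entries of $M$ are formed with relative errors at most $u$. The first pivot is in row 2, since $by\ge2\delta$. The second is in the original row 1, since the candidates are close to $-3a/2$ and $-a/2$.

For a given pivot order, scaling by powers of $2$ commutes with rounding, so we may analyze elimination on $G$. Its computed factors $\widehat L$ and $\widehat U$ are entrywise within $0.02$ of

$$
\begin{bmatrix}1&0&0\\1/2&1&0\\1/2&1/3&1\end{bmatrix},\qquad
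\begin{bmatrix}-1&1&0\\0&-3/2&-1\\0&0&4/3\end{bmatrix}.
$$

Thus $\|\,|\widehat L||\widehat U|\,\|\le4$. The computed solution of a $3\times3$ system is exact for a perturbation bounded entrywise by $9u(1-9u)^{-1}|\widehat L||\widehat U|$ [5, Thm. 9.4]. Including the errors of formation, $G$ is perturbed by at most $40u$ in norm.

Let primes denote the coordinates of $v+d$, and put $m=\max(1,|Y'|,|Z'|,|W'|)$. The scaled solution $(\omega(Z'-Z),\,\omega(Y'-Y),\,W-W')$ has norm at most $2m$. Hence $F(v)+M(v)d=f$, where $f=e+g$ and

$$
|g_1|,|g_3|\le80um\delta\le0.01m\delta\omega,\qquad |g_2|\le80umb\le0.01mb\omega. \tag{4.7}
$$

*The new point.* We linearize (4.4), writing $q=\lambda'-\lambda$. The sum of rows 1 and 3, row 2, and row 3 give, respectively,

$$
\begin{aligned}
Y'+Z'&=-\frac{f_1+f_3}{\delta\omega}-\frac\delta\omega\{(1-\lambda/2)W'-qW/2\},\\
Y'-Z'&=\frac{f_2}{b\omega}+\omega\{1-YZ+(1+Z)Y'+(1+Y)Z'\},\\
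W'-\tfrac12&=\tfrac12\omega(1-Z')+\tfrac12\delta(\lambda W'+qW)-f_3/\delta.
\end{aligned}
$$

The expressions in braces have modulus at most $0.52m$ and $6m$. By (4.6) and (4.7),

$$
|Y'+Z'+S-Y|\le0.035m,\qquad |Y'-Z'|\le0.058m,\qquad |W'-\tfrac12|\le0.01m.
$$

So $Y'$ and $Z'$ are within $0.047m$ of $-S(1-|Y|)/2$. It follows that $m\le\max(1,\,0.5+0.047m)$, and hence $m=1$.

The final rounding changes $Y'$ and $Z'$ by less than $0.001$, and $W'$ by at most $1/64$. Finally, $|f_2|\le85ub$ by (4.6) and (4.7). ∎

Call a pair *positive* if $Y,Z\in[0.175,0.55]$ and *negative* if $-Y,-Z\in[0.175,0.55]$. By the lemma, one step gives $|Y|\le0.55$, and a step from such a point gives a positive or negative pair. From then on, both $v_i+d_i$ and $v_{i+1}$ have the sign opposite to that of $v_i$.

**4.2. Stagnation.** Because the corrections never become small, neither does the quadratic term in (2.7).

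**THEOREM 4.3.** *Let (4.1) hold. For the pencil (4.3) and every floating point starting pair in $\mathcal D$, all iterates remain in $\mathcal D$. For every $i\ge3$,*

$$
\eta(v_i)\ \ge\ \frac{b\bar u^2}{120\,\delta^2}-13u\ \ge\ \frac{\bar u^2\kappa_\Gamma\chi_\Gamma}{4320}-13u,
$$

*where $\Gamma$ has radius $1/2$.*

*Proof.* For $i\ge2$ the pairs $v_i$ and $v_i+d_i$ have opposite signs, so their $Y$- and $Z$-coordinates both differ by at least $0.35$. The second component of $Q(d_i,d_i)$ therefore has modulus at least $0.1225\,b\omega^2$.

Rounding $v_i+d_i$ changes the second component of $F$ by at most $3ub$. By (2.1) and Lemma 4.2,

$$
\|F(v_{i+1})\|\ge0.1225\,b\omega^2-88ub\ge0.1225\,b\omega^2-44u.
$$

Dividing by $3.5$ gives the first inequality, and Lemma 4.1 gives the second. ∎

*Example 1.* In IEEE double precision, with $\bar u=u=2^{-53}$, take $\delta=2^{-46}$ and $a=b=2^{-23}$. Both matrices are positive definite, yet the theorem gives $\eta(v_i)>500u$ for all $i\ge3$. For the nonsymmetric choice $\delta=2^{-47}$, $b=1/2$, it gives $\eta(v_i)>10^{-6}$.

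*Example 2.* Take $\bar u=u$, $a=b$, and $\delta=Cu$, where $C$ is a large fixed power of $4$. Let $u\to0$ through powers of $4$. By Lemma 4.1, $u\kappa(J_*)\le9/C$, and $u\|J(v_i)^{-1}\|\le3/C$ for all $i$. The solver has backward error $O(u)$. Hence assumptions (2.18)–(2.20) of [11] hold when we start from the rounded eigenpair, and (1.1) predicts $\eta=O(u)$. In fact,

$$
\eta(v_i)\ge\frac{\sqrt u}{120\,C^{3/2}}-13u\qquad(i\ge3).
$$

Thus [11, Cor. 3.5] does not hold under those three assumptions alone.

**4.3. Divergence.** The oscillation of $\lambda_i$ can also amplify an error along a neighboring eigenvector. Let $a=b$ in (4.3), and define the positive definite matrices

$$
\widetilde A=\operatorname{diag}(\theta,A),\qquad \widetilde B=\operatorname{diag}(1,B),\qquad \theta=1-31\omega/32.
$$

We refine the eigenpair $((0,x_*),\lambda_*)$, with $s=2$. Let $\tau_i$ be the first component of the $i$th vector.

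**THEOREM 4.4.** *Let (4.1) hold with $a=b$. The Jacobian at this eigenpair has condition number at most $9/\delta$. Start from the correctly rounded eigenpair, with its first component replaced by any floating point number $\tau_0\ne0$. Then*

$$
|\tau_i|\ge1.2^{\,i}|\tau_0|\qquad(i\ge0),
$$

*and $\eta(v_i)\ge\bar u/(50\delta)$ for all sufficiently large $i$.*

*Proof.* The Jacobian is $\operatorname{diag}(\theta-\lambda_*,J_*)$, and $\theta-\lambda_*=\omega(1/32-Z_*)\ge\delta$. This proves the first claim.

The first column of the Newton matrix is zero below the diagonal. Hence $\lambda_i$ and the last three components of the vector are computed exactly as for (4.3). Since $|Y_0|\le0.031$, these pairs are alternately positive and negative from $i=1$ onward. We have

$$
0.01\le|1/32-Z_0|\le0.053,\qquad |1/32-Z_i|\ge0.14\quad(i\ge1). \tag{4.8}
$$

The pivot $\theta-\lambda_i=\omega(1/32-Z_i)$ is formed exactly. The first component of the residual, $-(\theta-\lambda_i)\tau_i$, is computed with error at most $3u|\tau_i|$. By (4.8), this is a relative error of at most $0.037$. Back substitution and the update therefore give

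$$
|\tau_{i+1}-r_i\tau_i|\le\bigl(0.037+5u(1+|r_i|)\bigr)|\tau_i|,\qquad
r_i=\frac{q_i}{\theta-\lambda_i}=\frac{Z_i'-Z_i}{1/32-Z_i},
$$

where $Z_i'$ is the coordinate of $v_i+d_i$. Now $|r_0|\ge(0.175-0.021)/0.053>2$, while for $i\ge1$

$$
|r_i|\ge\frac{|Z_i|+0.175}{|Z_i|+1/32}\ge\frac{0.725}{0.58125}>1.24.
$$

Thus $|\tau_{i+1}|\ge1.2|\tau_i|$. Once $i\ge1$ and $|\tau_i|\ge1$, the first component of the residual gives $\eta(v_i)\ge0.14\,\omega/3.5=\bar u/(50\delta)$. ∎

*Example 3.* In fixed double precision, $\delta=2^{-32}$ gives divergence with a Jacobian whose condition number at the solution is below $4\times10^{10}$. This does not contradict [11, Cor. 3.4], which also assumes a bound on the inverse Jacobian at every computed iterate. It shows that this assumption does not follow from $u\kappa(J_*)\ll1$ and an accurate start.

**4.4. The thresholds.** Fix $n\ge4$ and let $u\to0$, with $\bar u\le u$ and $N\ge1$ depending on $u$. Call refinement *reliable* on a class of problems of order at most $n$ if the following holds for all small $u$. For every problem in the class and every floating point start with $|v_0-v_*|\le2u$, the iterates are bounded and $\limsup_i\eta(v_i)\le Cu$, with $C$ independent of $u$ and of the problem.

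**COROLLARY 4.5.** *There is a constant $c_n>0$ such that, if $uN\le c_n$, the implementation of this section has the following properties.*

1. *It is reliable on the symmetric definite problems with $\kappa_\Gamma\le N$ if and only if $\bar u^2N^{3/2}=O(u)$.*
2. *It is reliable on all problems with $\kappa_\Gamma\le N$ if and only if $\bar u^2N^2=O(u)$.*
3. *It is reliable on all problems with $\kappa(J_*)\le N$ if $\bar uN^2\le c_n$. It is not reliable if $\bar uN^2\ge10^6$, even for positive definite $A$ and $B$.*

*Proof.* Choose $c_n\le1/8$ small enough. Sufficiency follows from Theorem 3.2, Lemma 3.3, and Corollary 3.1 with the estimates after it. In each case Theorem 2.1 also bounds the iterates.

Suppose the condition in part 1 or part 2 fails. Along a subsequence, its left-hand side divided by $u$ tends to infinity, and so does $\bar uN^2$. Choose a power of $4$ with $18/N\le\delta<72/N$. Take $b=\sqrt\delta$ for part 1 and $b=1/2$ for part 2. Eventually (4.1) holds, and $\kappa_\Gamma\le N$ by Lemma 4.1. Theorem 4.3, applied to the rounded eigenpair, shows that $\limsup_i\eta(v_i)/u$ is unbounded.

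For part 3 choose a power of $4$ with $9/N\le\delta<36/N$, and take $a=b$. If $\bar uN^2\ge10^6$, then (4.1) holds, and Theorem 4.4 applies with $\tau_0=u$. ∎

Setting first $\bar u=u$ and then $N=c_n/u$ gives the table in section 1.

## 5. Conclusions

Under the hypotheses of section 3, the relative scaling of $A$ and $B$ does not limit the backward error of Newton refinement. The limit comes from the product of the eigenvalue and eigenvector corrections, both of which can be kept large by rounding errors in the residual. For an isolated eigenvalue this product is at most of order $\bar u^2\kappa_\Gamma\chi_\Gamma$, apart from terms of order $u$, and rounding to nearest attains that order.

In contrast with linear systems, extra precision can therefore be necessary for backward stability itself. Asymptotically, to cover condition numbers up to order $1/u$, the residual needs $5/4$ times as many digits as the working precision for isolated eigenvalues of symmetric definite pencils. It needs $3/2$ times as many for isolated eigenvalues of general pencils, and twice as many if only $\kappa(J_*)$ is controlled.

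The lower bounds are worst-case results for the stated implementation, which has a fixed normalization and a fixed order of summation. All our examples have an ill conditioned $B$, and the sharp exponents for $B=I$ in fixed dimension are not determined here.
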